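\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\ton}{t_{\mathrm{on}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\inter}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Width of a Spike-Adding Boundary: Alternation, Bistability and Chaos in the Forced FitzHugh--Nagumo Model with a Folded Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the passage from $m$ to $m+1$ spikes per burst, $m\ge1$, in the FitzHugh--Nagumo (FHN) model with sinusoidal input. We consider the regime in which bursts begin at a folded node and end at a folded saddle. The timescale ratio $\eps$ tends to zero, and the input frequency is $\eps\delta$ with $\delta$ near a fixed value in $(0,3/8)$. Near any point of a singular spike-adding boundary where the eigenvalue ratio $\nu$ of the node is not an integer, we prove that both spike counts occur on the global attractor over a $\delta$-interval of length at least a constant times $\sqrt{\eps/\log(1/\eps)}$. The transition is therefore not exponentially thin. Under a sign condition on the reduced flow, we find its asymptotic width and show that, to leading order, it consists of two bands. In one, every sequence of the two counts is realized. In the other, the neuron either alternates between them or is bistable. Across each curve $\nu=n\ge2$, except at no more than $n-1$ points, the sign condition holds on both sides and alternation is exchanged for bistability.
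\end{abstract}

\medskip
\textbf{MSC codes} 34C23, 34C28, 34E15, 34E17, 37N25.

\section{Introduction}

Many excitable cells fire in bursts, and a basic problem is to understand how a burst gains a spike as a parameter varies. Terman \cite{Terman} showed that in square-wave bursters this can happen continuously or through chaotic dynamics. Carter \cite{Carter} constructed the continuous transition as a canard explosion on an exponentially thin parameter interval, and such thinness is often regarded as characteristic of spike-adding canards \cite{DRR}. With two slow variables, the new spike can be created at a folded saddle \cite{DKR,DK}. Folded saddles also produce bifurcations and horseshoes when the global return keeps trajectories apart in the singular limit \cite{GHW,Haiduc,Stiction}.

Melland, Curtu and Aminzare \cite{MCA} found a different arrangement in the slowly forced FHN model. Each burst ends at a folded saddle, and the next one begins at a folded node. In the singular limit the node sends all incoming trajectories through one point, so a burst retains no information about its predecessor. They computed the boundaries between spike counts numerically, and suggested that the bifurcations of canards at special eigenvalue ratios of the node might shape the diagram.

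In this paper we ask what happens \emph{on} such a boundary. How wide is it for $\eps>0$, and what does the neuron do between $m$ and $m+1$ spikes? The diagrams in \cite{MCA} cannot settle this. They use one initial condition and round the average count over two periods down, which hides both bistability and alternation.

We obtain three results, all for $\eps\to0$ in the parameter region \eqref{P}. First, for non-integer eigenvalue ratio, we show that the starting time of a burst remembers the incoming trajectory at order $\sqrt{\eps/\log(1/\eps)}$, away from the analytic weak orbit of the node (Theorem~\ref{T:onset}). This order is the same however strongly the node contracts. Second, we deduce that the boundary is at least this wide, and under a sign condition we resolve it into two bands (Theorem~\ref{T:bands} and Proposition~\ref{P:wide}). Third, we find a role for the integer eigenvalue ratios: apart from finitely many points on each, they separate alternation from bistability (Theorem~\ref{T:res}).

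Several ingredients are known. The Weber equation at a folded node, the compression of its funnel and the bifurcations of its canards are treated in \cite{SW01,W05,BKW,Pitchfork}. Beno\^it \cite{Benoit} studied canards with regular expansions in $\eps$ at the node, and the resonance at integer ratios. The small divisor in Sec.~\ref{S:res} is the one behind the flapping of analytic weak-stable manifolds, analyzed by Kristiansen and Szmolyan \cite{KS} following Merle, Rapha\"el, Rodnianski and Szeftel. Our symbolic dynamics uses the path-stretching argument of \cite{KY,PZ}. To our knowledge, the timing law and the resulting width and structure of the boundary are new.

Sec.~\ref{S:model} introduces the model, and Sec.~\ref{S:sing} describes its singular limit. Sec.~\ref{S:timing} treats the beginning and the end of a burst. The main result is in Sec.~\ref{S:bands}, and integer ratios are considered in Sec.~\ref{S:res}. Sec.~\ref{S:disc} discusses what remains open. The calculations at the folded node are in the Appendix.

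\section{FHN model with slow sinusoidal drive}\label{S:model}

The model of \cite{MCA} is
\[
\frac{dx}{dt'}=x-\frac{x^3}{3}-y-\frac78+E\sin\omega t',\qquad \frac{dy}{dt'}=\eps(x-by),\qquad b=\frac45,\quad \omega=\eps\delta .
\]
As there, put $u=x+1$ and $v=y+\frac78+\frac23-E\sin\omega t'$. In the slow time $t=\eps t'$, with a shifted origin, the system becomes
\begin{equation}\label{fhn}
\eps\dot u=F(u)-v,\qquad \dot v=u-bv-I(t),
\end{equation}
where
\[
F(u)=u^2-\tfrac13u^3,\qquad I(t)=R\cos\delta t-\mu,\qquad R=E\sqrt{b^2+\delta^2},\qquad \mu=\tfrac7{30}.
\]
We use $(\delta,R)$ as parameters. With the increasing function $H(u)=u-bF(u)$, system \eqref{fhn} and its reduced problem read
\begin{align}
\eps\ddot u&=(F'(u)-b\eps)\dot u+I(t)-H(u),\label{second}\\
F'(u)\dot u&=H(u)-I(t).\label{red}
\end{align}
The critical manifold $v=F(u)$ has an attracting lower branch $u<0$, a repelling middle branch $0<u<2$, and an attracting upper branch $u>2$.

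Let $\psi_0=\arccos(\mu/R)$, $t_S=\psi_0/\delta$, $t_N=-t_S$ and $c=\dot I(t_N)=\delta\sqrt{R^2-\mu^2}$. We work in
\begin{equation}\label{P}
\cP=\{(\delta,R):\ \mu<R<7/6,\quad c<1/8,\quad 0<\delta<3/8\}.
\end{equation}
This is the part of Region II of \cite{MCA} with $\delta<3/8$. It contains the spike-adding examples shown there. Since $H(-1)=-31/15$ and $H(2)=14/15$, we have $H(-1)<I(t)<H(2)$. The only folded singularities are a folded saddle at $(t,u)=(t_S,0)$ and a folded node at $(t_N,0)$, repeated with period $T=2\pi/\delta$. The weak and strong directions of the node have slopes $du/dt=p$ and $\nu p$, where
\begin{equation}\label{nu}
p=\frac{1-\sqrt{1-8c}}4,\qquad \nu=\frac{1+\sqrt{1-8c}}{1-\sqrt{1-8c}}>1,\qquad 2p(\nu+1)=1,\qquad c=2\nu p^2 .
\end{equation}
The number $\nu$ is the eigenvalue ratio. At the saddle, the true canard has slope $p_S=(1+\sqrt{1+8c})/4$ and the faux canard has negative slope.

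A \emph{spike} is a component of $\{t:u(t)>2\}$; this is the threshold $x=1$ of \cite{MCA}. The \emph{counts} of a solution are the numbers of spikes that begin in the periods $[kT-T/2,kT+T/2)$. We write $\Pi$ for the map from time $-T/2$ to time $T/2$. A \emph{response} is a solution bounded on $\mathbb R$, so the responses form the global attractor. For $K\ge4$, the field points into the rectangle $|u-1|\le K$, $|v-2/3|\le K^2$. Hence responses are bounded uniformly in $\eps$. Throughout,
\[
L=\log(1/\eps),\qquad h=\sqrt{\eps/L}.
\]

We use two standard facts about smooth fast-slow systems with nondegenerate folds \cite{Fenichel,MR,SW04}.

\smallskip
(F1) As $\eps\to0$ and the parameters converge, uniformly bounded solutions converge along a subsequence, as curves in $(t,u,v)$ over compact time intervals, to a \emph{singular orbit}. This consists of solutions of \eqref{red} joined by instantaneous jumps at constant $v$. It may leave the middle branch at any time. It leaves an outer branch only at a fold, and it jumps whenever it arrives at a fold with $\dot v\ne0$. In the interior of an attracting segment, the solutions satisfy \eqref{red} up to $O(\eps)$.

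\smallskip
(F2) Suppose a singular orbit has only attracting slow segments and meets folds only with $\dot v\neq0$. Then the solution with the same initial point crosses a section transverse to one of these segments within $O(\eps^{2/3})$ of the singular crossing time. This is locally uniform in initial data and parameters.

\section{Fast-slow analysis of burst and rest}\label{S:sing}

\subsection{Singular spike-adding boundaries}

A \emph{cycle} is a passage along the upper branch from $u=3$ to $u=2$, followed by a passage along the lower branch from $u=-1$ to $u=0$. Fix $m\ge1$. Follow the true canard backward from the saddle, and continue until $m$ cycles are complete. Let $t^*(\delta)$ be the time at which the first of these cycles begins. Thus a singular burst that starts at $t^*$ makes $m$ spikes and then runs into the saddle. Put $\Lambda(\delta)=t_N-t^*$.

\begin{proposition}[Singular boundaries]\label{P:bdry}
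For $\mu<R<7/6$ and $m\ge1$ there is exactly one $\delta=\delta_m(R)$ with $\Lambda=0$. It is analytic in $R$, and
\begin{equation}\label{dm}
\frac{\psi_0}{2m}\le\delta_m\le\frac{9\psi_0}{4m},\qquad \Lambda':=\frac{d\Lambda}{d\delta}(\delta_m)>0 .
\end{equation}
The graphs $\cS_m$ of the functions $\delta_m$ are pairwise disjoint.
\end{proposition}

\begin{proof}
While $I\ge0$ we have $|\dot v|\le3$, so a cycle lasts at least $8/9$. On either outer branch, at distance $w$ from the fold, \eqref{red} gives $|\dot u|\ge(1+bw+bw^2/3)/(2+w)\ge1/2$. So a cycle lasts at most $4$.

Use the phase $\psi=\delta t$, and parametrize the orbit by $l=\int|du|$ along its slow segments. Then $d\psi/dl=\delta f$, where $f=|F'(u)|/|H(u)-R\cos\psi+\mu|$ does not involve $\delta$. Near the saddle, $\psi=\psi_0+\delta u/p_S+O(u^2)$, and $\delta/p_S$ has positive derivative in $\delta$. Hence $g=\partial_\delta\psi$ is negative for small $u<0$. The equation $dg/dl=\delta f_\psi g+f$ preserves $g<0$ as $l$ decreases.

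The starting phase $\delta t^*$ therefore has negative derivative in $\delta$. It tends to $\psi_0$ as $\delta\to0$. It is defined and analytic near any parameter at which it is at least $-\psi_0$, because all passages on the lower branch then occur after $t_N$. By the bounds on the cycle length, it reaches $-\psi_0$ exactly once, in the stated range. A singular burst starting at $t_N$ can reach the saddle after only one number of cycles, so the graphs are disjoint.
\end{proof}

By \eqref{dm}, every $\cS_m$ lies in $\cP$ for $R$ close to $\mu$.

\subsection{Three ways to leave the folded saddle}

We single out three solutions of \eqref{red} on the lower branch.
\begin{itemize}
\item $U_0$ is the faux canard for $t>t_S$. It describes a burst that ends with no further spike.
\item $U_1$ starts from $u=-1$ at the time $T_1$ when the upper-branch orbit through $(t_S,3)$ reaches $u=2$. It follows an ordinary spike fired at the saddle.
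\item $U_2$ starts from $u=-1$ at the time $T_2$ when the true canard reaches $u=2$. It follows the longest canard.
\end{itemize}
Let $Z_j=(U_j,F(U_j))$ at time $T/2$, and let $\cK$ be the arc of the lower branch from $Z_2$ to $Z_0$. Put
\[
\cF=\{(u,v):u<0,\ 0<v<F(2I(T/2))\}.
\]

\begin{proposition}[Return to the funnel]\label{P:funnel}
Let $(\delta,R)\in\cP$. Then:

i) $t_S<T_1<T_2<T/2$ and $U_2<U_1<U_0$.

ii) Every singular orbit with $0\le v(t_S)\le4/3$ lies in $\cK$ at time $T/2$. This applies to all limits of responses.

iii) $\cK\subset\cF$, and every singular orbit that starts in $\cF$ at time $-T/2$ reaches the node along the lower branch with slope $p$.
\end{proposition}

\begin{proof}
i) On the middle branch with $I\le0$,
\[
\dot u\ge\frac{1-bu+bu^2/3}{2-u}\ge\frac25\max\Bigl(1,\frac1{2-u}\Bigr).
\]
So $T_2-t_S\le15/4$, whereas $T/2-t_S>\pi/(2\delta)>4\pi/3$. At given $(t,v)$, the speed $\dot v=u-bv-I$ is smallest on the lower branch and largest on the upper one. Thus $T_1<T_2$. Orbits cross $u=-1$ only upward, which gives the ordering.

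ii) The faux and true canards are the only orbits that leave the saddle on the lower and middle branches, respectively. By comparison in $v$, the given orbit satisfies $v\ge F(U_0)$, and it is on the lower branch, with $u\ge-1$, by time $T_2$. It cannot reach $u=0$ while $I<0$, since $\dot v=-I>0$ there. It therefore lies between $U_2$ and $U_0$.

On a singular orbit, $\dot v$ is bounded above by a negative constant when $v>4/3$, and below by a positive constant when $v<0$. Hence limits of responses have $0\le v\le4/3$.

iii) Where $u=-w\le2I(t)<0$, equation \eqref{red} gives
\[
\dot u\ge\frac{1/2+bw+bw^2/3}{2+w}\ge\frac14 .
\]
On the curve $u=2I(t)$ itself,
\[
(2\dot I)^2=4c^2+\delta^2(4\mu w-w^2)\le\frac1{16}+\frac{21}{160}w .
\]
A comparison of coefficients shows that $(\frac12+bw+\frac b3w^2)^2>(2+w)^2(\frac1{16}+\frac{21}{160}w)$ for $w>0$. So orbits cross this curve only upward.

If $U_2(T/2)\le2I(T/2)$, then $\dot U_2\ge1/4$ on all of $[T_2,T/2]$. This gives the contradiction
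\[
U_2(T/2)\ge-1+\tfrac14\bigl(\tfrac{4\pi}3-\tfrac{15}4\bigr)>-\tfrac9{10}>-4\mu>2I(T/2).
\]
Hence $\cK\subset\cF$. An orbit from $\cF$ stays in $2I(t)<u<0$ until $t_N$. It reaches the node with slope at most $2c<1/4<\nu p$, so its slope is $p$.
\end{proof}

\subsection{A coordinate on the funnel}\label{S:coord}

In calculations at the node we move $t_N$ to $0$, so that
\begin{equation}\label{Inode}
I(t)=\frac c\delta\sin\delta t-\mu(1-\cos\delta t).
\end{equation}
The Taylor polynomials $P_j=\sum_{i=1}^ja_it^i$ of the weak solution of \eqref{red} are determined by $a_1=p$ and
\begin{equation}\label{rec}
2p(\nu-j)a_j=\beta_j:=[t^j]\bigl(F'(P_{j-1})\dot P_{j-1}-H(P_{j-1})+I\bigr),\qquad j\ge2,
\end{equation}
where $[t^j]$ extracts a coefficient.

We will repeatedly compare a solution with a polynomial $\bar u=pt+O(t^2+\eps)$, where $\eps\ge0$. Put
\[
\xi=u-\bar u,\qquad \eta=v-F(\bar u)+\eps\dot{\bar u},\qquad r=\eps\ddot{\bar u}-(F'(\bar u)-b\eps)\dot{\bar u}-I+H(\bar u).
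\]
Then
\begin{equation}\label{xieta}
\eps\dot\xi=A\xi-\eta,\qquad \dot\eta=\xi-b\eta+r,\qquad A=2pt+\xi+O(t^2+\eps+\xi^2).
\end{equation}
For $s=-t>0$, set $X=\xi/s^\nu$ and $Y=-\eta/(2ps^{\nu+1})$. Write $A=-2ps(1+e)$, and use the time $\sigma=-\log s$. We obtain
\begin{align}
\eps X_\sigma&=\eps\nu X+2ps^2\bigl(Y-(1+e)X\bigr),\label{X}\\
Y_\sigma&=(\nu+1)(Y-X)-bsY-(\nu+1)rs^{-\nu}.\label{Y}
\end{align}
Here $e=O(s+|X|s^{\nu-1})$ when $s\ge\sqrt\eps$ and $\xi$ is bounded. For $\eps=0$, equation \eqref{X} says that $Y=(1+e)X$.

When $\nu\notin\mathbb N$, put $N=\lfloor\nu\rfloor$ and fix $0<\alpha<\min(\nu-1,N+1-\nu)$.

\begin{proposition}[Funnel coordinate]\label{P:C}
Let $(\delta,R)\in\cP$ and $\nu\notin\mathbb N$. The singular orbit from $Z\in\cF$ satisfies
\[
u=P_N(t)+\bigl(C(Z)+o(1)\bigr)|t|^\nu\qquad(t\uparrow0).
\]
The function $C$ is continuous, and it is strictly increasing in $u$ along the lower branch.
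\end{proposition}

\begin{proof}
Take $\eps=0$ and $\bar u=P_N$, so that $r=O(s^{N+1})$. Then $Y_\sigma=O(|e|+s)Y+O(s^\alpha)$. The slope at the node is $p$, so $e\to0$. Hence $Y=O(s^{-\alpha/2})$, and so $e=O(s^{\alpha/2})$. This is integrable in $\sigma$, so $Y$ and $X$ have a common finite limit.

For two orbits, $\Delta\dot v=\Delta u-b\Delta v$ and $\Delta v=2pt(1+O(s^\alpha))\Delta u$. The error bound is uniform for all orbits between two given ones. Integration shows that $\lim\Delta u/s^\nu$ equals the initial value of $\Delta u$ times a factor between two positive constants.
\end{proof}

The value $C=0$ corresponds to the analytic weak orbit of the node. Write $C_j=C(Z_j)$, so that
\[
C_2<C_1<C_0 .
\]
We call a point of $\cP$ with $\nu\notin\mathbb N$ of \emph{type A} if $C_2>0$, and of \emph{type B} if $C_0<0$. In type A all three orbits arrive above the analytic one, and in type B all arrive below it.

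\section{Timing mechanisms at the folded singularities}\label{S:timing}

\subsection{Starting a burst at the folded node}

For a solution that starts at $Z$ at time $-T/2$, let $\ton$ be the first time at which $u=1$.

\begin{theorem}[Onset law]\label{T:onset}
Let $(\delta_0,R)\in\cP$ have $\nu\notin\mathbb N$. Let $\cN\subset\cF$ be a compact set on which $C$ is everywhere positive or everywhere negative. Evaluate $\nu$ and $C$ at $\delta_0$, and put
\[
\kappa=\begin{cases}1,&C\,\Gamma(-\nu)>0,\\[2pt]\bigl[\tfrac12(1+1/\nu)^\nu\bigr]^{1/(\nu-1)},&C\,\Gamma(-\nu)<0,\end{cases}
\qquad B=\kappa\sqrt{\frac{\nu+1}{\nu-1}} .
\]

i) As $(\eps,\delta)\to(0,\delta_0)$, uniformly on $\cN$,
\[
\ton-t_N\sim\kappa\sqrt{(\nu^2-1)\eps L},\qquad v(\ton)=O(\eps L).
\]

ii) There is a function $\tau(\eps)$ such that, uniformly for $Z\in\cN$ and $|\delta-\delta_0|\le\eps^{1/4}$,
\[
\ton-t_N=\tau(\eps)-Bh\log|C(Z)|+o(h).
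\]
\end{theorem}

The proof is in the Appendix. The two values of $\kappa$ correspond to a jump across and a jump back.

\begin{remark}
The funnel does compress trajectories, to a deviation of order $C\eps^{\nu/2}$ from the weak solution. But it is the exponential growth of this same deviation that starts the burst. The onset time depends on its logarithm, and the factor $\eps^{\nu/2}$ cancels when two onset times are compared.
\end{remark}

\subsection{Ending a burst at the folded saddle}

Now take $\delta_0=\delta_m$. Call $Z\in\cN$ \emph{early} if $\ton-t^*\le-\eps^{3/5}$, and \emph{late} if $\ton-t^*\ge\eps^{3/5}$. Note that $\eps^{2/3}\ll\eps^{3/5}\ll h$. Call $Z$ \emph{grazing} if its solution has $u=2$ and $\dot u=0$ at some time in $[-T/2,T/2]$. The count of $Z$ is its count in this period.

\begin{proposition}[Outcome at the saddle]\label{P:saddle}
Under the hypotheses of Theorem~\ref{T:onset}, the following hold uniformly on $\cN$ as $(\eps,\delta)\to(0,\delta_m)$.

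i) The count is $m$ or $m+1$, and $\Pi(Z)$ approaches $\cK$. If the count is $m+1$, then $\Pi(Z)$ approaches the subarc from $Z_2$ to $Z_1$.

ii) The count is locally constant except at grazing points. For these, $\Pi(Z)\to Z_2$.

iii) Early points have count $m+1$ and $\Pi(Z)\to Z_1$. Late points have count $m$ and $\Pi(Z)\to Z_0$.
\end{proposition}

\begin{proof}
We argue along subsequences, using (F1). By Theorem~\ref{T:onset}, the limit orbit jumps at $t_N$, makes $m$ cycles and reaches the saddle. It then follows the true canard for some time, possibly zero, and returns to the lower branch either directly or by way of the upper branch.

i), ii) Choose $u_*<2$ with $H(u_*)>\max I$. By \eqref{second}, every critical point of $u$ above $u_*$ is a strict maximum. So an excursion above $u_*$ has exactly one critical point and contains at most one spike. Each upper segment of the limit orbit therefore gives one spike and no grazing. The only other way to approach $u=2$ is to follow the true canard all the way. This gives at most one spike and leads to $Z_2$.

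If the count is $m+1$, the limit orbit reaches the right fold after $t_S$. By comparison in $v$, it does so at a time in $[T_1,T_2]$. Proposition~\ref{P:funnel} now gives i). At a non-grazing point all crossings of $u=2$ are transverse, which gives ii).

iii) Near the saddle, write the true canard as $t=\Theta(u)$, with $\Theta'>0$. Let $D=\Theta(u(t))-t$ be the lead of the solution over it. Choose a box $|t-t_S|\le\rho'$, $|u|\le\rho$ in which $\dot I<0$ and $|\Theta-t_S|<\rho'/2$. By \eqref{second} and the identity $H=I(\Theta)+F'/\Theta'$,
\begin{equation}\label{D}
\eps\ddot D=F'(u)\dot D+k(t)D+O(\eps)\qquad\text{when }|\dot D|\le1 .
\end{equation}
Here $kD=\Theta'(u)\,(I(t)-I(t+D))$, so $k$ lies between positive constants.

The singular map from the onset time to the time of entry into the box at $u=-\rho$ has positive derivative, and it sends $t^*$ to $\Theta(-\rho)$. By (F2) and $v(\ton)=O(\eps L)$, early points enter with $D\gg\eps^{2/3}$ and late points enter with $-D\gg\eps^{2/3}$. At entry, (F1) gives $F'(-\rho)\dot D+kD=O(\eps)$, so $\dot D$ has the sign of $D$. By \eqref{D}, $\dot D$ cannot have a first zero in the box. Thus $D$ keeps its sign and $|D|$ increases.

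Suppose the limit orbit follows the true canard beyond the saddle for a positive time. Then $D\to0$ on a fixed time interval on which $F'(u)\ge k_0>0$. There \eqref{D} gives $\eps\frac d{dt}|\dot D|\ge k_0|\dot D|+\eps^{2/3}$ whenever $|\dot D|\le1$. So $|\dot D|\ge1$ after a time $O(\eps L)$, which contradicts $D\to0$.

Hence the limit orbit either jumps up at $t_S$ or follows $U_0$. The first gives $D>0$ inside the box, and the second gives $D<0$. The sign of $D$ at entry therefore decides between them.
\end{proof}

\section{Resolving the spike count boundary}\label{S:bands}

\subsection{The two bands}

Suppose $(\delta_m,R)\in\cP$ is of type A or B. Apply Theorem~\ref{T:onset} to a small compact neighborhood $\cN$ of $\cK$. Define $d_j(\eps)$ near $\delta_m$ by
\[
\Lambda(d_j)=-\tau(\eps)+Bh\log|C_j|,\qquad j=0,1,2 .
\]
Then, for $i\ne j$,
\begin{equation}\label{width}
\delta_m-d_j\sim\frac{\kappa}{\Lambda'}\sqrt{(\nu^2-1)\,\eps\log\frac1\eps},\qquad
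d_i-d_j\sim\frac{B}{\Lambda'}\Bigl(\log\frac{C_i}{C_j}\Bigr)\sqrt{\frac{\eps}{\log(1/\eps)}} .
\end{equation}
All constants here are determined by the reduced flow. The order is $d_2<d_1<d_0$ in type A, and $d_0<d_1<d_2$ in type B.

\begin{theorem}[Structure of the boundary]\label{T:bands}
Let $m\ge1$, and let $(\delta_m(R),R)\in\cP$ be of type A or B. For every $\chi>0$ there are $\rho>0$ and disjoint closed discs $\cB_j$ centered at $Z_j$ with the following property. Suppose
\[
0<\eps<\rho,\qquad|\delta-\delta_m|<\rho,\qquad|\delta-d_j|\ge\chi h\quad(j=0,1,2).
\]
Then every count of every response is $m$ or $m+1$. Moreover:

i) If $\delta$ is below all the $d_j$, all counts of all responses equal $m+1$. If $\delta$ is above all the $d_j$, they equal $m$.

ii) \emph{(Chaos.)} If $\delta$ is between $d_1$ and $d_2$, every sequence in $\{m,m+1\}^{\mathbb Z}$ is the sequence of counts of a response. The topological entropy of $\Pi$ on the global attractor is at least $\log2$.

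iii) \emph{(Alternation.)} If $\delta$ is between $d_0$ and $d_1$ in type A, then $\Pi(\cB_0)\subset\inter\cB_1$ and $\Pi(\cB_1)\subset\inter\cB_0$. Solutions from these discs alternate between the two counts, and one of them has period $2T$. Any response that once has count $m+1$ alternates from then on.

iv) \emph{(Bistability.)} If $\delta$ is between $d_0$ and $d_1$ in type B, then $\Pi(\cB_j)\subset\inter\cB_j$ for $j=0,1$. Solutions from $\cB_j$ have constant count $m+j$, and one of them has period $T$. Any response that once has count $m+1$ keeps it from then on.
\end{theorem}

\begin{proof}
All limits are taken as $(\eps,\delta)\to(0,\delta_m)$. By Proposition~\ref{P:funnel}, responses are within $o(1)$ of $\cK$ at the start of each period. By Proposition~\ref{P:saddle}, their counts are $m$ or $m+1$, and $\Pi(\cN)\subset\cN$.

For each $j$, uniformly on $\cN$,
\begin{equation}\label{key}
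\ton-t^*=(\Lambda'+o(1))(\delta-d_j)-Bh\log\frac{C(Z)}{C_j}+o(h).
\end{equation}
For $|\delta-\delta_m|\le\eps^{1/4}$ this follows from Theorem~\ref{T:onset}\,ii). For larger $|\delta-\delta_m|$ it follows from part i), since then $\sqrt{\eps L}=o(|\delta-d_j|)$.

Choose disjoint discs $\cB_j\subset\cN$ on which $B|\log(C/C_j)|<\Lambda'\chi/2$. By \eqref{key}, all of $\cB_j$ is early if $\delta<d_j$, and all of it is late if $\delta>d_j$. If $Z_i$ and $Z_j$ have the same status, then by the monotonicity of $C$ so do all points within $o(1)$ of the arc between them. By Proposition~\ref{P:saddle}, $\Pi$ sends late, early and grazing points into $\inter\cB_0$, $\inter\cB_1$ and $\inter\cB_2$, respectively.

i) Here the points near $\cK$ are all early or all late.

iii), iv) In type A, $\cB_0$ is early while $\cB_1$ and $\cB_2$ are late. In type B the reverse holds. This gives the inclusions and the counts. Brouwer's theorem gives the periodic solutions. After a count $m+1$, the solution is near the arc from $Z_2$ to $Z_1$. It is therefore late in type A and early in type B, and it enters $\cB_0$ or $\cB_1$ accordingly.

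ii) Now $\cB_0$ and $\cB_1$ have the same status, and $\cB_2$ has the opposite one. The compact set $\cN\setminus\Pi^{-1}(\inter\cB_2)$ has no grazing points. It therefore splits by count into two disjoint compact sets $\cN_m$ and $\cN_{m+1}$.

Call a path in $\cN$ \emph{crossing} if one end is early and the other is late. The count changes along such a path, so it contains a grazing point, and its image meets $\cB_2$. Follow the path from its early end until the image first meets $\cB_2$. This subpath lies in $\cN_{m+1}$. Its image joins $\cB_1$ to $\cB_2$, so the image is crossing. In the same way, starting from the late end, we get a subpath in $\cN_m$ whose image is crossing.

The arc $\cK$ is crossing. By induction, every finite word in $m$ and $m+1$ is realized by an orbit segment in $\cN_m\cup\cN_{m+1}$. By compactness, so is every bi-infinite sequence. The set of complete orbits in $\cN_m\cup\cN_{m+1}$ is compact and maps continuously onto the full two-shift, which gives the entropy bound.
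\end{proof}

In type A an extra spike delays the next burst, which then loses that spike. The neuron fires $m+\frac12$ spikes per period on average. In type B an extra spike advances the next burst, and so it sustains itself.

\subsection{When the sign condition fails}

At the remaining non-resonant points the boundary is wider still.

\begin{proposition}[Wider transitions]\label{P:wide}
Let $(\delta_m,R)\in\cP$ have $\nu\notin\mathbb N$ and $C_2\le0\le C_0$. For every $K>0$ and all sufficiently small $\eps$, there is a $\delta$-interval of length $Kh$, within $O(\sqrt{\eps L})$ of $\delta_m$, on which both counts $m$ and $m+1$ occur among the responses.
\end{proposition}

\begin{proof}
Choose interior points $Z_a,Z_b$ of the arc $\cK$ at which $C$ has the same sign and
\[
B\,|\log(C(Z_a)/C(Z_b))|>(K+2)\Lambda' .
\]
This is possible because $C$ takes arbitrarily small nonzero values on $\cK$. Let $\cN$ be a small compact neighborhood of the subarc between them. As in \eqref{key}, there is an interval of length $Kh$ on which a fixed closed disc about one of these points is early and a fixed closed disc about the other is late.

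By Proposition~\ref{P:saddle}, the image of a crossing path in $\cN$ stays near $\cK$ and passes near both $Z_2$ and $Z_0$. It therefore contains a path in $\cN$ that joins the two discs, and this path is again crossing. Hence arbitrarily long orbit segments in $\cN$ end in either disc. By compactness, each disc contains a point with a complete backward orbit in $\cN$. These two points lie on responses, and their counts are $m$ and $m+1$.
\end{proof}

\section{Change of type at integer eigenvalue ratios}\label{S:res}

By \eqref{nu}, the curve $\nu=n$ is $\delta\sqrt{R^2-\mu^2}=n/(2(n+1)^2)$. The coefficient $\beta_n$ in \eqref{rec} is well defined on it.

\begin{theorem}[Alternation versus bistability]\label{T:res}
Let $n\ge2$ be an integer.

i) As parameters with $\nu\ne n$ approach a point of $\cP$ with $\nu=n$,
\[
(\nu-n)\,C_j\longrightarrow(-1)^{n+1}(n+1)\beta_n,\qquad j=0,1,2 .
\]

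ii) The coefficient $\beta_n$ vanishes at no more than $n-1$ points of the curve $\nu=n$. Near every other point of this curve in $\cP$, one side is of type A and the other is of type B. For $n=2$ there is no exceptional point in $\cP$, and type A is on the side $\nu<2$.

iii) At least $\lfloor n/2\rfloor-7$ of the boundaries $\cS_m$ change type on the curve $\nu=n$. In particular, infinitely many boundaries contain arcs of both types.
\end{theorem}

\begin{proof}
i) Let $|\nu-n|\le1/8$. Use \eqref{Y} for the orbit from $Z_j$, with $\eps=0$ and $\bar u=P_{n-1}$. Then $r=-\beta_nt^n+O(t^{n+1})$. As long as $|X|\le s^{-1/4}$, we have $e=O(s^{5/8})$ and
\begin{equation}\label{Yres}
Y_\sigma=(-1)^n(\nu+1)\beta_n\,s^{n-\nu}+O(s^{3/8}),
\end{equation}
uniformly in the parameters.

At the resonant point itself, $e\to0$ and $Y_\sigma=o(1)Y+O(1)$, so $Y=O(s^{-1/8})$. We can therefore fix a small $\rho$ such that $|Y|\le\rho^{-1/4}/2$ at $s=\rho$ for all nearby parameters. Then \eqref{Yres} gives $|Y|\le\rho^{-1/4}/2+O(s^{-1/8})$, and the bound $|X|\le s^{-1/4}$ persists for all $s\le\rho$.

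For $\nu\neq n$ we have $a_n=(\nu+1)\beta_n/(\nu-n)$. So $Y-(-1)^na_ns^{n-\nu}$ has $\sigma$-derivative $O(s^{3/8})$. On either side of the resonance its limit is $C_j$, by Proposition~\ref{P:C} and $Y-X\to0$. Hence $C_j=-(-1)^na_n\rho^{n-\nu}+O(1)$, which proves i).

ii) On the curve, $p$ and $c$ are constant. By \eqref{Inode} and \eqref{rec}, each $\beta_j$ with $2\le j\le n$ is a polynomial in $\delta^2$. We claim that it has degree $j-1$, with leading coefficient of sign $(-1)^{j-1}$. The same then holds for $a_j$ when $j<n$.

The claim is true for $\beta_2=bp^2-p^3-\mu\delta^2/2$. For $j\ge3$,
\[
\beta_j=(j+1)\sum_{\substack{k+l=j+1\\k,l\ge2}}a_ka_l+(\text{terms of degree at most }j-2).
\]
By induction, all products in the sum have degree $j-1$ and leading sign $(-1)^{j-1}$. This proves the claim. The curve is a graph over $\delta$, so $\beta_n$ has at most $n-1$ zeros on it. Part i) gives the change of type elsewhere. For $n=2$ we have $\beta_2=\frac{19}{1080}-\frac7{60}\delta^2$, which is positive for $\delta<3/8$.

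iii) Let $9\le m\le3n/2$. By \eqref{dm}, $\delta<3/8$ on all of $\cS_m$. Along $\cS_m$, $c\to0$ as $R\to\mu$. As $R\to7/6$,
\[
\liminf c\ge\frac{\arccos(1/5)}{2m}\cdot\frac{7\sqrt{24}}{30}>\frac3{4m}>\frac n{2(n+1)^2}.
\]
So the analytic curve $\cS_m$ crosses $\nu=n$ in $\cP$. There are at least $\lfloor3n/2\rfloor-8$ such curves. They are disjoint, so at most $n-1$ of them contain an exceptional point.
\end{proof}

\section{Discussion}\label{S:disc}

In the regime studied here, the folded saddle creates the new spike, but the folded node sets the scale of the transition. The saddle turns a small difference in timing into a finite difference between resting trajectories. The node turns that back into a timing difference of order $\sqrt{\eps/\log(1/\eps)}$. The sign of this feedback selects alternation or bistability.

Our results are asymptotic near a fixed value of $\delta$, and we have not estimated the constants $\log(C_i/C_j)$ in \eqref{width}. We expect them to be very small when the resting phase is long, which would be consistent with the sharp curves computed at $\eps=0.08$ in \cite{MCA}. We do not claim that the chaotic set is attracting, or that the periodic orbits in the trapping discs are unique.

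Several cases remain open. They include the $o(h)$-neighborhoods of the three thresholds, exactly integer $\nu$, and the folded-focus region. It would also be interesting to determine how slow the input must be, relative to $\eps$, for the bands to disappear.

\section{Appendix: proof of Theorem~\ref{T:onset}}

By compactness and the continuity of $C$, it suffices to argue along sequences $\eps\to0$, $\delta\to\delta_0$ with convergent initial points. Let $C\ne0$ be the funnel coordinate of the limit. We move $t_N$ to $0$, and evaluate $p$ and $\nu$ at the current value of $\delta$. Put
\[
\lambda=\sqrt{\eps/(2p)}=\sqrt{(\nu+1)\eps},\qquad t=\lambda z .
\]
For part ii) we compare two solutions with the same $\eps$, each with its own $\delta$ within $\eps^{1/4}$ of $\delta_0$. Writing $\Delta$ for differences, we will show that
\begin{equation}\label{goal}
\Delta\ton=-Bh\,\Delta\log|C|+o(h).
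\end{equation}
Fixing one initial point, with $\delta=\delta_0$, then defines $\tau(\eps)$.

\subsection{Approach to the node}

Give $t$ weight $1$ and $\eps$ weight $2$. Adding a monomial $t^j\eps^k$ of weight at least $2$ to $\bar u$ changes the residual $r$ by
\[
2p(\nu-j)t^j\eps^k+j(j-1)t^{j-2}\eps^{k+1}+\text{terms of higher weight}.
\]
On each weight this map is triangular, and it is invertible because $\nu\notin\mathbb N$. So there is a polynomial $\bar u$ of weight at most $N$, equal to $P_N$ at $\eps=0$, with $r=O((|t|+\sqrt\eps)^{N+1})$. We use this $\bar u$ in \eqref{xieta}--\eqref{Y}.

Consider $M\lambda\le s\le\rho$, with $M$ large and $\rho$ small. While $|X|,|Y|\le|C|+1$,
\[
Y_\sigma=-(\nu+1)(X-Y)+O(s^\alpha),\qquad (X-Y)_\sigma=-z^2\bigl(X-Y+O(s^\alpha+z^{-2})\bigr),
\]
with constants independent of $M$ and $\rho$. At $s=\rho$, the pair $(X,Y)$ converges to its value on the reduced orbit. There $X-Y=O(\rho^\alpha)$, and both entries tend to $C$ as $\rho\to0$.

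For a large constant $K$, the function $K(s^\alpha+z^{-2})$ is a barrier for $|X-Y|$, since its logarithmic $\sigma$-derivative is at most $2$ in absolute value. So $Y$ changes by $O(\rho^\alpha+M^{-2})$, and the assumed bounds persist. Letting $\eps\to0$ and then $\rho\to0$, we find for each fixed large negative $z$ that
\begin{equation}\label{match}
\limsup\,(|X-C|+|Y-C|)=O(z^{-2}).
\end{equation}

\subsection{Passage through the node}

Put $\xi=\lambda^\nu\Xi$ and $\eta=2p\lambda^{\nu+1}\Upsilon$. Then \eqref{xieta} becomes
\begin{equation}\label{inner}
\Xi_z=\frac{A}{2p\lambda}\,\Xi-\Upsilon,\qquad \Upsilon_z=(\nu+1)\Xi-b\lambda\Upsilon+O\bigl(\lambda^\alpha(1+|z|)^{N+1}\bigr).
\end{equation}
Since $\nu>1$, we have $A/(2p\lambda)\to z$ on bounded sets of $(z,\Xi)$. By \eqref{match}, subsequences converge on compact $z$-intervals to a solution of
\[
\Xi_{zz}-z\Xi_z+\nu\Xi=0,\qquad \Xi\sim C|z|^\nu\quad(z\to-\infty).
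\]
The only such solution is $\Xi=Ce^{z^2/4}D_\nu(-z)$, where $D_\nu$ is the parabolic cylinder function. Its classical asymptotics \cite[Ch.~16]{WW}, together with $\Upsilon_z=(\nu+1)\Xi$, give
\begin{equation}\label{weber}
\Xi\sim\frac{\sqrt{2\pi}\,C}{\Gamma(-\nu)}\,z^{-\nu-1}e^{z^2/2},\qquad \frac\Upsilon\Xi\sim\frac{\nu+1}z\qquad(z\to+\infty).
\end{equation}
From now on, $\pm$ denotes the sign of $C\,\Gamma(-\nu)$.

\subsection{Escape}

Let $\phi=\xi/(2pt)=(\nu+1)\lambda^{\nu-1}\Xi/z$ and $w=\Upsilon/\Xi$. Consider $M\le z\le L$, for as long as $|\phi|\le1/2$. While $|\Xi|\ge1$ and $|w|\le1$, system \eqref{inner} gives, for some $\gamma>0$,
\begin{equation}\label{ric}
(\log|\Xi|)_z=z(1+\phi)-w+O(\eps^\gamma),\qquad w_z=\nu+1-z(1+\phi)w+w^2+O(\eps^\gamma).
\end{equation}
For large $M$, the conditions $|\Xi|\ge1$ and $0<w<3(\nu+1)/z$ hold at $z=M$ by \eqref{weber}, and \eqref{ric} preserves them. Consequently $(\log|\phi|)_z=z(1+\phi)+O(1/z)$.

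At $z=M$, $|\phi|$ has order $\lambda^{\nu-1}$. So $\phi$ moves monotonically to $\pm1/2$ and reaches it at some $z_e=O(\sqrt L)$. Changing variables from $z$ to $\phi$ gives
\begin{equation}\label{int}
\int_M^{z_e}z\phi\,dz=\log(1\pm\tfrac12)+O(M^{-2})+o(1).
\end{equation}
The second equation in \eqref{ric} can be written as
\[
w=\frac{\nu+1}z-\phi w-\frac{w_z}z+O(z^{-3}+\eps^\gamma).
\]
The integral of $\phi w$ is $O(M^{-2})$ by \eqref{int}. The integral of $w_z/z$ is $O(M^{-2})$ after integration by parts. We now integrate the first equation in \eqref{ric}, insert \eqref{weber}, and let $\eps\to0$ and then $M\to\infty$. The result is
\[
\frac{z_e^2}2-(\nu+2)\log z_e=(\nu-1)\log\frac1\lambda-\log|C|+\log\frac{|\Gamma(-\nu)|}{\sqrt{2\pi}\,(\nu+1)(2\pm1)}+o(1).
\]
Thus $z_e\sim\sqrt{(\nu-1)L}$. A change of $O(\eps^{1/4})$ in $\nu$ affects this equation only by $o(1)$. The escape time $\ell=\lambda z_e$ therefore satisfies
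\begin{equation}\label{ell}
\ell\sim\sqrt{(\nu^2-1)\eps L},\qquad \Delta\ell=-\sqrt{\frac{\nu+1}{\nu-1}}\;h\,\Delta\log|C|+o(h).
\end{equation}
Finally, \eqref{inner} gives $(\eta/\eps)_z=z\phi\,(1+O(\eps^\gamma))$. By \eqref{int}, the state at time $\ell$ is
\begin{equation}\label{state}
u=(p\pm p)\ell+O(\ell^2),\qquad v=p^2\ell^2+\eps\bigl(\log(1\pm\tfrac12)-p+o(1)\bigr).
\end{equation}

\subsection{Jump across}

Suppose that at some time of order $\ell$ we have $u=(u_0+o(1))\ell$ and $v=(v_0+o(1))\ell^2$, where $u_0>0$ and $0\le v_0<u_0^2$. While $t=O(\ell)$ and $F(u)-v$ is comparable to $u^2$, we have $dt/du=O(\eps/u^2)$ and $dv/du=O(\eps/u)$. Since $\eps/\ell^2\to0$, the changes in $t$ and $v$ are $o(\ell)$ and $o(u^2)$. So these conditions persist up to $u=1$. There $v=O(\eps L)$, and the elapsed time is
\begin{equation}\label{jump}
\int\frac{\eps\,du}{F(u)-v}=\frac\eps\ell\Bigl(\int_{u_0}^\infty\frac{d\zeta}{\zeta^2-v_0}+o(1)\Bigr).
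\end{equation}
This is $O(h)$, and it is the same for the two solutions up to $o(h)$.

For the sign $+$, \eqref{state} has this form with $u_0=2p$ and $v_0=p^2$. Then \eqref{ell} proves part i) and \eqref{goal} with $\kappa=1$.

\subsection{Jump back}

For the sign $-$, let $\ell_0=\sqrt{(\nu^2-1)\eps L}$. In this subsection $\nu$, $p$ and $c$ are evaluated at $\delta_0$. Divide $t$ and $u$ by $\ell_0$ and $v$ by $\ell_0^2$, keeping the same letters. The system becomes
\[
\hat\eps\,\dot u=\hat F(u)-v,\qquad \dot v=-J,
\]
where
\[
\hat\eps=\frac1{(\nu^2-1)L},\qquad \hat F=u^2-\tfrac13\ell_0u^3,\qquad J=ct-u+O(\ell_0+|\delta-\delta_0|).
\]
This is a fast-slow system that depends smoothly on the parameters $\ell_0$ and $\delta$. An error $o(h)$ in the old time is an error $o(\hat\eps)$ in the new one.

By \eqref{state}, the solution starts at time $\hat\ell=\ell/\ell_0\to1$ near $(u,v)=(0,p^2\hat\ell^2)$. The singular orbit from this point falls to $u=-p\hat\ell$ and then obeys $2u\dot u=u-ct$. This equation conserves $(pt-u)/(\nu pt-u)^\nu$. So the orbit reaches the fold at time $\kappa\hat\ell$, with $\dot v\neq0$, and jumps. Part i) follows from (F1) and from \eqref{jump} with $u_0=c/2$, $v_0=0$.

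To prove \eqref{goal}, it remains to show that the times of arrival at $u=c/2$ differ by $\kappa\Delta\hat\ell+o(\hat\eps)$. Note that $\Delta\hat\ell=O(\hat\eps)$.

Consider first the upward crossing of $u=-p/2$. By Fenichel's theorem on stable fibers \cite{Fenichel}, its time is a $C^1$ function of the initial data, the parameters and $\hat\eps\ge0$, up to an error that is exponentially small in $\hat\eps$. The $\eps$-term in \eqref{state} is common to both solutions up to $o(\eps)$. So at this crossing
\[
\Delta t=\kappa_1\Delta\hat\ell+o(\hat\eps),\qquad \Delta v=-\hat\eps\,\Delta\dot u=o(\hat\eps),
\]
where $\kappa_1$ is the derivative of the singular crossing time with respect to $\hat\ell$.

From there to $u=c/2$ we have $J\ge c/3$. Also $\dot u>0$, because $\hat\eps\ddot u=J>0$ wherever $\dot u=0$. Regard the two solutions as functions $(t_i(u),v_i(u))$, and put $\Delta t=t_1-t_2$, $\Delta v=v_1-v_2$. Then
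\begin{equation}\label{diff}
d\Delta t=\frac{\Delta v}{\hat F-v_2}\,dt_1,\qquad d\Delta v=-J_2\,d\Delta t-\bigl(c\,\Delta t+o(\hat\eps)\bigr)dt_1 .
\end{equation}
Let $\Omega=\hat\eps+\sup|\Delta t|$. By \eqref{diff},
\[
\frac{d\Delta v}{dt_1}=-\frac{J_2}{\hat F-v_2}\,\Delta v+O(\Omega).
\]
The damping coefficient is positive. By (F1), it tends to infinity uniformly for $u\le0$, and the rest of the passage takes time $o(1)$. Hence $\sup|\Delta v|=o(\Omega)$.

Now divide the second equation of \eqref{diff} by $J_2$ and integrate by parts. The variation of $1/J_2$ is bounded, because $u$, $t_2$ and $v_2$ are monotone and bounded. We get
\[
\Delta t(u)=\Delta t(-p/2)-\int\frac{c\,\Delta t}{J_2}\,dt_1+o(\Omega).
\]
Gronwall's inequality gives $\Omega=O(\hat\eps)$, and then
\[
\Delta t(c/2)=\kappa_2\,\Delta t(-p/2)+o(\hat\eps),\qquad \kappa_2=\exp\Bigl(-\int\frac{c\,dt}{ct-u}\Bigr).
\]
The last integral is taken along the singular orbit from $u=-p/2$ to $u=0$. By the variational equation of $dt/du=2u/(u-ct)$, the number $\kappa_2$ is the derivative of the singular transition between these two levels. Thus $\kappa_1\kappa_2$ is the derivative of $\hat\ell\mapsto\kappa\hat\ell$, which is $\kappa$. Together with \eqref{ell} and \eqref{jump}, this proves \eqref{goal}. \qed

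\end{document}
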